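# A Concentration Penalty Removes Surplus Components from Mixtures of von Mises–Fisher Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** To keep the likelihood of a von Mises–Fisher mixture on $\mathbb S^{d-1}$ bounded, Ng (2020) subtracts from its logarithm $\psi_n$ times the sum of the concentration parameters. The resulting EM update contains a soft threshold that can make a component uniform. We ask whether this threshold removes the surplus components of an overfitted mixture. It does if $\psi_n\to\infty$, $\psi_n=o(n)$ and there are at most $d-1$ surplus components. With probability tending to one, every local maximum in a non-shrinking likelihood region then has the true number of non-uniform components. From almost every start in such a region, one run of EM that discards uniform components converges to the estimator that knows the true order. No bound on the concentrations is imposed. The condition $\psi_n\to\infty$ is necessary, and for $d\ge3$ the bound $d-1$ cannot be raised.

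## 1 Introduction

Unit vectors arise as data in text mining, imaging and the earth sciences. A standard way to cluster them is to fit a finite mixture of von Mises–Fisher (vMF) distributions by the Expectation-Maximization (EM) algorithm (Banerjee et al., 2005).

The likelihood of this model is unbounded. Following the treatment of normal mixtures by Chen, Tan and Zhang (2008), Ng (2020) penalizes the concentration parameters and studies consistency when the number of components is known. His algorithm uses the penalty $\psi_n\sum_k\kappa_k$ with $\psi_n\propto1/n$. Its M-step sets $\kappa_k=0$ when the resultant vector of component $k$ is shorter than $\psi_n$, an event that he treats as a finite-sample technicality. We ask whether this threshold finds the number of components.

Existing methods that read the order from one overfitted model are designed for that purpose. Some act on the weights (Figueiredo and Jain, 2002; Rousseau and Mengersen, 2011; Huang, Peng and Zhang, 2017). Others fuse nearby components (Chen and Khalili, 2008; Manole and Khalili, 2021). Among the likelihood guarantees, Huang et al. show that *some* local maximizer has the right order, while Manole and Khalili treat the *global* maximizer. Both assume a compact parameter space. Consistency of information criteria (Keribin, 2000) also concerns global maximizers, as does a recent analysis of componentwise $\ell_1$ penalties on Gaussian means (arXiv:2612.08610). Rossi and Barbaro (2023) use a lasso penalty in vMF mixtures, but to obtain sparse mean directions.

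These results do not say what EM returns. Overfitted population EM for univariate Gaussian mixtures has recently been shown to recover the density (arXiv:2612.34252), which does not determine the order. Gassiat and Naulet (2026), who estimate the order of Gaussian location mixtures spectrally, point out that little is known about penalized likelihood as actually computed when too many components are fitted.

We prove order selection for *all* well-fitting local maxima and for the EM iterates themselves, on the unbounded parameter space. The penalty involves neither the weights nor the distances between components. We also determine how large it must be and, for $d\ge3$, how many surplus components it can be relied on to remove.

Section 2 fixes the notation. Section 3 exhibits spurious local maxima in two situations. Section 4 contains the positive results, and Section 5 discusses their limits. All proofs are in the Appendix.

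## 2 Background

Let $d\ge2$ and let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. For $\theta=\kappa\mu\in\mathbb R^d$, with $\kappa=|\theta|$, the vMF density with respect to $\sigma$ is
$$\varphi_\theta(x)=e^{\theta^Tx}/Z(\theta),\qquad Z(\theta)=\int e^{\theta^Tx}\,d\sigma(x).$$
Its mean is $A(\kappa)\mu$, where $A$ increases from $0$ to $1$. The value $\theta=0$ gives the uniform distribution.

Let $\Gamma_q$ be the set of $\gamma=(\pi_k,\theta_k)_{k=1}^q$ with $\pi_k>0$ and $\sum\pi_k=1$, and put $f_\gamma=\sum\pi_k\varphi_{\theta_k}$. The observations $X_1,\dots,X_n$ are independent with law $P_0$ and density $f_0=f_{\gamma_0}$. Throughout, $\gamma_0=(\pi_j^0,\theta_j^0)_{j=1}^{p_0}$ has **distinct, non-zero** $\theta_j^0$. We fit at most $p\ge p_0$ components using
$$pl_n(\gamma)=l_n(\gamma)-\psi_n\sum_k\kappa_k,\qquad l_n(\gamma)=\sum_i\log f_\gamma(X_i),\qquad \psi_n>0.$$

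The E-step computes
$$(n_k,r_k)=\sum_i(1,X_i)\,\pi_k\varphi_{\theta_k}(X_i)/f_\gamma(X_i).$$
The M-step maximizes the strictly concave function
$$Q(\gamma'\mid\gamma)=\sum_k\{n_k\log\pi_k'+r_k^T\theta'_k-n_k\log Z(\theta'_k)-\psi_n|\theta'_k|\}.$$
The maximizer $T\gamma$ is given by
$$\pi_k'=\frac{n_k}{n},\qquad \mu_k'=\frac{r_k}{|r_k|},\qquad A(\kappa_k')=\frac{(|r_k|-\psi_n)_+}{n_k}.\tag{1}$$
We take the last equation to be solved exactly.

Since $pl_n(\gamma')-pl_n(\gamma)\ge Q(\gamma'\mid\gamma)-Q(\gamma\mid\gamma)$, the map $T$ strictly increases $pl_n$ except at its fixed points, and every local maximum is a fixed point. Allowing zero weights adds nothing: dropping them from a local maximum leaves a local maximum in a smaller $\Gamma_q$.

At a fixed point, call component $k$ *active* if $|r_k|\ge\psi_n$, and let $N(\gamma)$ count the active components. Inactive components are uniform. Call a fixed point a *strict saddle* if the Hessian of $pl_n$, in the weights and the non-zero $\theta_k$, has a positive eigenvalue. Finally, let
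$$\mathcal R_n(\delta)=\{\gamma\in\Gamma_1\cup\dots\cup\Gamma_p:\ pl_n(\gamma)\ge l_n(\gamma_0)-\delta n\}.$$
This region does not shrink. If $\psi_n=o(n)$, then with probability tending to one it contains any given compact set on which $\mathrm{KL}(f_0,f_\gamma)<\delta$.

## 3 Spurious Local Maxima

Surplus components can persist if the penalty is too weak, or if there are too many of them.

**Theorem 1.** *Suppose that either*

*(a) $\psi_n=O(1)$ and $p=p_0+1$, or*

*(b) $d\ge3$, $\psi_n=O(n^{1/6})$ and $p=p_0+d$.*

*Then for every $\delta>0$, with probability bounded away from zero as $n\to\infty$, $\mathcal R_n(\delta)$ contains a local maximum of $pl_n$ with $p$ distinct non-uniform components.*

Part (a) covers the choice $\psi_n\propto1/n$. In part (b), one true component splits into a small simplex of $d+1$ components. Because $|x|=1$, an isotropic spread of the parameter $\theta$ is invisible to second order. The shape of the simplex is then fixed by third-order sampling noise.

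## 4 Order Selection by Penalized Maximum Likelihood

### 4.1 Preliminary

Write $P_n$ for the empirical measure and set
$$\nu_n=P_n-P_0,\qquad \psi=\psi_n,\qquad \lambda=\psi/n,\qquad \xi=\psi^{1/4}n^{-1/2},\qquad c_0=\tfrac12\min f_0.$$
When $\psi\to\infty$ we have $\xi^2=o(\lambda)$. Constants $c,C>0$ may depend on $d$, $p$ and $\gamma_0$. Integrals and $L^2$ norms are taken with respect to $\sigma$.

**Lemma 1.** *With probability tending to one as $\psi\to\infty$, the following hold simultaneously for all integers $K\ge2$, all $|\theta|\le K$, and all $g=\sum_{k=1}^{p+1}\pi_k\varphi_{\theta_k}$ with $\pi_k\in[0,1]$ and $|\theta_k|\le K$.*

*(a) $|\nu_n(B)|\le\xi$ for every spherical cap $B$.*

*(b) If $g\ge1/K$ and $|\beta|\le4$, then $|\nu_n\log g|+|\nu_n(\partial_\theta^\beta\varphi_\theta/g)|\le C_K\xi$.*

*(c) If $g\ge c_0$ and $u$ is $\varphi_\theta/g$ or $\theta^T\nabla\varphi_\theta/g$, then*
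$$|\nu_nu|\le C\{(1+\|u\|_2)\,\xi\sqrt{\log K}+(1+\|u\|_\infty)\,\xi^2\log K\}.$$

Call a sample *regular* if it satisfies these bounds. A sequence of tuples $(n,\psi,\text{sample},\gamma)$ is *admissible* if the samples are regular, $\psi\to\infty$, $\lambda\to0$, $\gamma$ has at most $p$ components, and $pl_n(\gamma)\ge l_n(\gamma_0)-o(n)$. We suppress the index of the sequence.

We use the following *transfer principle*. Suppose every admissible sequence has a subsequence along which some property holds. Then, for some $\delta>0$, the property holds whenever the sample is regular, $1/\delta\le\psi\le\delta n$ and $\gamma\in\mathcal R_n(\delta)$. Otherwise, counterexamples with $\delta\to0$ would form an admissible sequence.

Along a subsequence, the number of components is constant, the weights converge, and each $\theta_k$ converges or tends to infinity. Partition the labels accordingly:

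- $I_j$, for $1\le j\le p_0$, contains those with $\theta_k\to\theta^0_j$;
- $I_0$ contains those with another finite limit;
- $I_\infty$ contains those with $\kappa_k\to\infty$.

Put $g=\sum_{k\notin I_\infty}\pi_k\varphi_{\theta_k}$, let $z_k=\theta_k-\theta_j^0$ for $k\in I_j$ with $1\le j\le p_0$, and define
$$\Delta=\sum_{I_0}\pi_k+\sum_{j=1}^{p_0}\Big\{\Big|\sum_{I_j}\pi_k-\pi_j^0\Big|+\Big|\sum_{I_j}\pi_kz_k\Big|+\sum_{I_j}\pi_k|z_k|^2\Big\}.$$

**Lemma 2.** *Along an admissible sequence, $\max_k\kappa_k\le n^2$ eventually, and $\sum_{I_j}\pi_k\to\pi_j^0$ for $1\le j\le p_0$. Hence all other weights tend to zero, $\Delta\to0$, and $g\to f_0$ uniformly.*

**Lemma 3.** *If in addition $|I_j|\le d$ for $1\le j\le p_0$, then eventually $\|g-f_0\|_2\ge c\Delta$ along a subsequence.*

Lemma 3 is proved by the method of Chen (1995) and Ho and Nguyen (2016). Their strong identifiability condition fails for the vMF family, since $\sum_i\partial_{\theta_i}^2e^{\theta^Tx}=e^{\theta^Tx}$ on the sphere. A rank argument replaces it.

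### 4.2 Local Maxima of the Penalized Likelihood

**Theorem 2.** *Let $\psi_n\to\infty$ and $\psi_n=o(n)$. There is $\delta>0$, depending only on $\gamma_0$ and $p$, such that with probability tending to one every fixed point $\gamma\in\mathcal R_n(\delta)$ satisfies:*

*(i) $N(\gamma)\ge p_0$;*

*(ii) if $N(\gamma)\le p_0+d-1$, then every active component is non-uniform;*

*(iii) if $p_0<N(\gamma)\le p_0+d-1$, then $\gamma$ is a strict saddle.*

*In particular, if $p\le p_0+d-1$, every local maximum in $\mathcal R_n(\delta)$ has exactly $p_0$ non-uniform components.*

Theorem 1(a), applied along a subsequence, shows that $\psi_n\to\infty$ is necessary. Theorem 1(b) shows that $d-1$ cannot be replaced by $d$ when $d\ge3$.

The mechanism is as follows. Two nearby components can exchange weight while keeping their joint mean and covariance, and they can separate in the radial direction. Each move is nearly free. In combination, the component that gains weight becomes slightly more concentrated, while the other loses more concentration than the first gains. The penalty is an unweighted sum, so it decreases. Critical points formed by exact duplicates in unpenalized mixtures were studied by Fukumizu, Akaho and Amari (2003). Here the components need not coincide, and the instability is caused by the penalty.

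For the global maximizer no restriction on $p$ is needed, at the price of a slightly larger penalty.

**Corollary 1.** *Let $p\ge p_0$ be arbitrary, $\psi_n/\log n\to\infty$ and $\psi_n=o(n)$. With probability tending to one, every global maximizer of $pl_n$ over mixtures with at most $p$ components has exactly $p_0$ non-uniform components.*

### 4.3 EM Algorithm

Define *pruned EM* as follows. Apply (1), delete the components for which $\kappa_k'=0$, rescale the remaining weights to sum to one, and repeat. Let $\hat\gamma_n$ be the maximizer of $pl_n$ over mixtures with at most $p_0$ components.

**Theorem 3.** *Let $p_0\le p\le p_0+d-1$, $\psi_n\to\infty$ and $\psi_n=o(n)$. There is $\delta>0$ such that, with probability tending to one, the following holds for Lebesgue-almost every starting value in $\Gamma_p\cap\mathcal R_n(\delta)$. Pruned EM deletes exactly $p-p_0$ components, after finitely many iterations, and its iterates converge to $\hat\gamma_n$ up to relabelling.*

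*If also $\psi_n=o(\sqrt n)$, then $\sqrt n(\hat\gamma_n-\gamma_0)$ is asymptotically normal, with mean zero and covariance the inverse Fisher information of the $p_0$-component model.*

Thus with $\psi_n=\log n$, for example, one such run selects the order and is asymptotically efficient.

## 5 Discussion

A penalty introduced to prevent degeneracy also selects the order, as soon as its coefficient diverges. The number of surplus components that it removes grows with the dimension.

The results are asymptotic, with $d$ and $\gamma_0$ fixed, and $\delta$ is not explicit. They say nothing about starting values outside $\mathcal R_n(\delta)$, true uniform components, or closed-form approximations to (1). We have not determined whether the bound $d-1$ can be raised on the circle, or when $\psi_n$ grows faster than $n^{1/6}$.

## Appendix A: Proofs

### A.1 Technical Lemmas

Put $m=(d-1)/2$ and $y=\kappa(1-\mu^Tx)=\kappa|x-\mu|^2/2$. Laplace's method gives $Z(\theta)\asymp e^\kappa(1+\kappa)^{-m}$, and the derivatives of $\log Z$ are cumulants of a bounded vector. Therefore
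$$\varphi_\theta\asymp(1+\kappa)^me^{-y},\qquad \int y^2\varphi_\theta\le C,\qquad |\partial_\theta^\beta\varphi_\theta|\le C_\beta\varphi_\theta.\tag{2}$$

For constant coefficients, the next lemma is the classical identifiability of vMF mixtures (Kent, 1983).

**Lemma 4.** *If the $\vartheta_j$ are distinct, the $q_j$ are polynomials, and $\sum_jq_j(x)e^{\vartheta_j^Tx}=0$ on the sphere, then each $q_j$ vanishes on the sphere.*

*Proof.* Choose orthonormal $u,v$ such that the numbers $\vartheta_j^Tu$ are distinct. On the circle $x=u\cos t+v\sin t$, with $z=e^{it}$, the identity reads
$$\sum_jL_j(z)\exp(a_jz+\bar a_j/z)=0.$$
Here the $L_j$ are Laurent polynomials and $\operatorname{Re}a_j=\vartheta_j^Tu/2$. The identity extends analytically to all $z\ne0$. As $z\to+\infty$, the non-zero term with the largest $\operatorname{Re}a_j$ would dominate the others. So every $L_j$ is zero, and $q_j(u)=0$. Such $u$ are dense. ∎

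**Lemma 5.** *Let $u_v(x)$, $v\in[-K,K]^J$ with $K\ge1$, have all $v$-derivatives of order at most $J+1$ bounded by $L$. Then*
$$E\sup_v\big(|\nu_nu_v|+|\nabla_v\nu_nu_v|\big)^2\le C_JK^JL^2/n.$$

*Proof.* By the Sobolev embedding on unit cubes, the squared supremum is at most $C_J\sum_{|\beta|\le J+1}\int(\nu_n\partial^\beta u_v)^2dv$. Each integrand has expectation at most $L^2/n$. ∎

Write an orthogonal matrix $O$ of size $d+1$ with positive first column as having rows $\sqrt{a_k}\,(1,y_k^T)$. Such matrices correspond bijectively to families of $d+1$ positive weights and points with
$$\sum a_k=1,\qquad\sum a_ky_k=0,\qquad\sum a_ky_ky_k^T=\mathrm{Id}.$$
Let $F_O(x)=\sum_ka_k(y_k^Tx)^3$, and fix $O_*$ with all $a_k$ equal.

**Lemma 6.** *If $d\ge3$, the map $(\tau,O)\mapsto\tau^3F_O$, with values in the cubic forms modulo multiples of $|x|^2$, is injective near $(1,O_*)$.*

*Proof.* We show that its derivative is injective. The map $x\mapsto w=O_*(0,x)$ is an isometry onto the hyperplane $\sum w_k=0$. Also
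$$F_O(x)=\sum_k[O(0,x)]_k^3\big/[O(1,0)]_k.$$
Along $O=e^{tJ}O_*$ and $\tau^3=1+\alpha t$, with $J$ skew-symmetric, the derivative is $\sqrt{d+1}$ times
$$3\sum_kw_k^2(Jw)_k+\sum_k\{\alpha-(J\mathbf 1)_k\}w_k^3.$$
Suppose this equals $(\sum w_k^2)\,\ell^Tw$ on the hyperplane. Taking $w=e_k-e_l$ gives
$$-6J_{kl}=(J\mathbf 1+2\ell)_k-(J\mathbf 1+2\ell)_l.$$
So $J_{kl}=\beta_k-\beta_l$ for a vector $\beta$, which we may take to satisfy $\sum\beta_k=0$.

The first sum is then $-3(\sum w_k^2)\beta^Tw$. Hence $\sum\alpha_kw_k^3$, with $\alpha_k=\alpha-(d+1)\beta_k$, is a multiple of $\sum w_k^2$ on the hyperplane, also for complex $w$. Put the three cube roots of unity in three coordinates of $w$ and zero elsewhere. This shows that any three of the $\alpha_k$ sum to zero. There are at least four of them, so all vanish. Hence $\alpha=0$ and $J=0$. ∎

### A.2 Proof of Theorem 1

We construct a small closed cube $V$ with centre $v_*$ and dimension $\dim\Gamma_p$. For small $s>0$ we also construct continuous injections $v\mapsto\gamma(s,v)\in\Gamma_p$, with distinct non-uniform components, such that
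$$f_{\gamma(s,v)}=f_0\,(1+s^ru_{s,v}).\tag{3}$$
The function $u_{s,v}$ will be smooth up to $s=0$, and $u_v:=u_{0,v}$ will differ from $u_{v_*}$ for every $v\ne v_*$.

*Case (a), with $r=1$.* Take $v=(\eta,t,\vartheta)$ and
$$f_{\gamma(s,v)}=(1-st)f_{\gamma_0+s\eta}+st\,\varphi_\vartheta.$$
Let $v_*=(0,1,\vartheta_*)$, where $\vartheta_*$ differs from $0$ and from every $\theta_j^0$. Then $f_0u_v=\eta^T\nabla_\gamma f_{\gamma_0}+t(\varphi_\vartheta-f_0)$, which determines $v$ by Lemma 4. The penalty varies by $O(\psi_n)$ over $V$.

*Case (b), with $r=3$.* Write $f_0=\sum_jw_je^{x^T\theta_j^0}$, and specify a mixture by such unnormalized weights, up to a common factor. For $j\ge2$, use the weight $w_j(1+s^3t_j)$ and the parameter $\theta_j^0+s^3b_j$. Replace the first component by $d+1$ components with weights and parameters
$$\frac{w_1a_k}{1+s^2\tau^2/2},\qquad \theta_1^0+s^3b_1+s(\tau^2\mathrm{Id}+sW)^{1/2}y_k,$$
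where $W$ is symmetric with zero trace. Let $v$ be local coordinates for $(b,t,W,\tau,O)$ around $v_*=(0,0,0,1,O_*)$.

The dimension of $v$ is $(p_0+d)(d+1)-1=\dim\Gamma_p$. The map is injective: the weight ratios within the cluster give the $a_k$, and its $a$-weighted mean and covariance give $b_1$, $\tau$ and $W$. The remaining coordinates are then read off directly.

Since $|x|=1$, the terms of order $s^2$ cancel. The unnormalized density is $f_0+s^3G_v+O(s^4)$, where
$$G_v=w_1e^{x^T\theta_1^0}\Big\{b_1^Tx+\tfrac12x^TWx+\tfrac16\tau^3F_O(x)\Big\}+\sum_{j\ge2}w_je^{x^T\theta_j^0}(t_j+b_j^Tx).$$
So (3) holds with $f_0u_v=G_v-f_0\int G_v$.

Suppose $u_v=u_{v_*}$. Then $G_v-G_{v_*}=\alpha f_0$ for a constant $\alpha$, and Lemma 4 applies. The even part of the first polynomial gives $x^TWx=2\alpha$ on the sphere, so $W=0$ and $\alpha=0$. Hence $t_j=0$ and $b_j=0$ for $j\ge2$. The odd part gives $\tau^3F_O-F_{O_*}=-6|x|^2b_1^Tx$. By Lemma 6, $v=v_*$ if $V$ is small. The penalty varies by $O(\psi_ns)$ over $V$.

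*Conclusion.* Choose $s$ so that $s^r=R/\sqrt n$, where $R\ge1$ is fixed. In both cases the penalty eventually varies by at most $CR$ over $V$. Taylor expansion and Lemma 5 give, uniformly in $v$,
$$l_n(\gamma(s,v))-l_n(\gamma_0)=R\sqrt n\,\nu_nu_v-\tfrac12R^2P_0u_v^2+o_P(1).$$

The family $(u_v)$ is smooth and finite-dimensional, so $\sqrt n\,\nu_nu_v$ converges in law in $C(V)$ to a centred Gaussian process with covariance $P_0u_vu_{v'}$. The function $v\mapsto RP_0u_vu_{v_*}$ lies in the Cameron–Martin space of this process, and hence in its support. Therefore the event
$$\sup_v|\sqrt n\,\nu_nu_v-RP_0u_vu_{v_*}|<1$$
has probability bounded away from zero. On this event,
$$pl_n(\gamma(s,v))-pl_n(\gamma(s,v_*))\le CR-\tfrac12R^2P_0(u_v-u_{v_*})^2+o_P(1).$$

For large $R$, the deterministic part of the right side is below $-1$ on $\partial V$. So the maximum over $V$ is attained in the interior. By invariance of domain, its image is a local maximum in $\Gamma_p$. Its value is at least $l_n(\gamma_0)-O(1+\psi_n)$. ∎

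### A.3 Proofs of Lemmas 1–3

**Proof of Lemma 1.** Put $M=\psi^{1/4}$. Caps form a Vapnik–Chervonenkis class, so $E\sup_B|\nu_n(B)|\le C/\sqrt n$ (van der Vaart and Wellner, 1996). This gives (a).

Extend $\log t$ and $1/t$ smoothly, with bounded derivatives, below the stated lower bounds on $g$. The functions in (b) and (c) then become smooth families indexed by a cube $[-K,K]^J$. Lemma 5 and Markov's inequality give (b) for each $K$, with failure probability at most $K^{-2}M^{-2}$.

In (c), the derivatives are bounded by $K^C$, by (2). So, with the same failure probability, $v\mapsto\nu_nu_v$ is Lipschitz with constant $K^{C_1}\xi$. Take a net with $K^{C_2}$ points, fine enough that moving to the nearest point changes $\nu_nu$ by at most $\xi$ and $u$ by at most $1$ uniformly. Bernstein's inequality with exponent $M^2\log K$ gives (c) on the net, with failure probability at most $2K^{C_2-M^2}$.

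The sum of all these failure probabilities over $K\ge2$ tends to zero as $M\to\infty$. ∎

**Proof of Lemma 2.** Let $K=\max\kappa_k$. By (2),
$$-Cn\le pl_n(\gamma)\le Cn\log(2+K)-\psi K,$$
so $K\le n^2$ eventually.

For $k\in I_\infty$ let $B_k=\{x:|x-\mu_k|\le\kappa_k^{-1/4}\}$. Outside $B_k$, the density $\varphi_{\theta_k}$ tends to zero uniformly. Hence, for fixed $a\in(0,1)$, eventually
$$P_n\log f_\gamma\le P_n\log(g+a)+\sum_{I_\infty}P_n(B_k)\log(1+C\kappa_k^m/a).$$
By Lemma 1(a), $P_n(B_k)\le C\kappa_k^{-m/2}+\xi$. Since $\xi\le n^{-1/4}$ and $\kappa_k\le n^2$, the last sum tends to zero.

Let $g_\infty=\lim g$. Admissibility and Lemma 1(b) give $P_0\log f_0\le P_0\log(g_\infty+a)$. Let $a\downarrow0$. Since $\int g_\infty\le1$, Jensen's inequality forces $g_\infty=f_0$. Lemma 4 identifies the limiting weights. ∎

**Proof of Lemma 3.** Suppose $\|g-f_0\|_2=o(\Delta)$. Expand $(g-f_0)/\Delta$ to second order and pass to a subsequence. We obtain
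$$\sum_{I_0}t_k\varphi_{\vartheta_k}+\sum_j\Big\{a_j\varphi_{\theta_j^0}+b_j^T\nabla\varphi_{\theta_j^0}+\tfrac12\operatorname{tr}(\Sigma_j\nabla^2\varphi_{\theta_j^0})\Big\}=0.$$
Here $\vartheta_k=\lim\theta_k$, $t_k\ge0$, $\Sigma_j=\lim\Delta^{-1}\sum_{I_j}\pi_kz_kz_k^T$, and
$$\sum t_k+\sum(|a_j|+|b_j|+\operatorname{tr}\Sigma_j)=1.$$

The weighted mean of the $z_k$, $k\in I_j$, is $O(\Delta)$. Centring them therefore does not change $\Sigma_j$, so $\Sigma_j$ has rank at most $|I_j|-1<d$.

By Lemma 4, all $t_k$ vanish, and so does the polynomial multiplying each $\varphi_{\theta_j^0}$. The even part of that polynomial shows that $x^T\Sigma_jx$ is constant on the sphere. A singular multiple of the identity is zero, so $\Sigma_j=0$. Then $a_j=0$ and $b_j=0$, a contradiction. ∎

### A.4 Proof of Theorem 2

The theorem rests on the following deterministic statement.

**Proposition 1.** *Consider an admissible sequence of fixed points with $|I_j|\le d$ for $1\le j\le p_0$. Along a subsequence, $I_\infty$ is empty, the components in $I_0$ are inactive, and $\gamma$ is a strict saddle if $|I_j|\ge2$ for some $1\le j\le p_0$.*

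To deduce Theorem 2, note that the sets $I_1,\dots,I_{p_0}$ are non-empty by Lemma 2, and their members are non-uniform and hence active. This gives (i). If $N(\gamma)\le p_0+d-1$, then each of these sets has at most $d$ members, and Proposition 1 gives (ii) and (iii). The transfer principle and Lemma 1 complete the deduction.

*Proof of Proposition 1.* Write $f=f_\gamma=g+h$, so that $h$ collects the components in $I_\infty$. Put
$$b=\sum_{I_\infty}\pi_k,\qquad \epsilon=\Delta+b+\xi.$$
Eventually $f\ge g\ge c_0$. We use the gradient function of Lindsay (1983), $D(\theta)=P_n(\varphi_\theta/f)-1$. The fixed-point equations (1) say that
$$D(\theta_k)=0\ \text{ for all }k,\qquad \pi_k\nabla D(\theta_k)=\lambda\mu_k\ \text{ for active }k,\tag{4}$$
where $\mu_k=r_k/|r_k|$. In particular, $P_n(h/f)=b$. Below, $C^r$ norms are taken on a fixed ball containing the $\theta_j^0$ and all $\theta_k$ with $k\notin I_\infty$.

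**Step 1: the size of $D$.** Define
$$\Lambda F=\sum_j\pi_j^0F(\theta_j^0)-\sum_{k\notin I_\infty}\pi_kF(\theta_k).$$
Taylor's formula gives $|\Lambda F|\le C\Delta\|F\|_{C^2}$. In particular, $\|f_0-g\|_\infty\le C\Delta$.

Since $1/f=1/g-h/(gf)$, we have $D=D_0+D_1$, where
$$D_0(\theta)=\int\varphi_\theta\frac{f_0-g}{g},\qquad D_1(\theta)=\nu_n\frac{\varphi_\theta}{g}-P_n\frac{\varphi_\theta h}{gf}.$$
Lemma 1(b) and $P_n(h/f)=b$ give
$$\|D_1\|_{C^4}\le C(\xi+b),\qquad\|D\|_{C^4}\le C\epsilon.\tag{5}$$

**Step 2: fixed points are close to the truth.** By Lemma 3, $\Lambda D_0=\int(f_0-g)^2/g\ge c\Delta^2$. By (4), $\Lambda D=\sum_j\pi_j^0D(\theta_j^0)$. Hence
$$c\Delta^2\le\sum_j\pi_j^0D(\theta_j^0)+C\Delta(\xi+b).\tag{6}$$

For $k\in I_j$, the trapezoidal rule and $D(\theta_k)=0$ give
$$-D(\theta_j^0)=\tfrac12\{\nabla D(\theta_j^0)+\nabla D(\theta_k)\}^Tz_k+O(\epsilon|z_k|^3).$$
Multiply by $\pi_k$, sum over $I_j$, and use (4):
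$$|D(\theta_j^0)|\le C\Big\{\Delta|\nabla D(\theta_j^0)|+\lambda\sum_{I_j}|z_k|+\epsilon\sum_{I_j}\pi_k|z_k|^3\Big\}.$$
Comparison with the heaviest member of $I_j$ shows that $|\nabla D(\theta_j^0)|\le C\lambda+o(\epsilon)$. Thus $D(\theta_j^0)=o(\lambda+\epsilon\Delta)$. Inserting this in (6) and using $\xi^2=o(\lambda)$, we obtain
$$\Delta^2\le o(\lambda)+Cb^2.\tag{7}$$

**Step 3: the concentrations are bounded.** Suppose $I_\infty\ne\emptyset$, and let $K=\max\kappa_k\to\infty$. For $k\in I_\infty$, let $y_k=\kappa_k(1-\mu_k^Tx)$ and put
$$h_k=\pi_k\varphi_{\theta_k},\qquad t_k=\theta_k^T\nabla\log\varphi_{\theta_k}=\int y_k\varphi_{\theta_k}-y_k,\qquad \omega_k^2=\min(\pi_k,\pi_k^2\kappa_k^m).$$
Let $\omega^2=\sum_{I_\infty}\omega_k^2$. Since $\pi_k^2/\omega_k^2=\max(\pi_k,\kappa_k^{-m})\to0$, we have $b=o(\omega)$. We claim that
$$\int\frac{h^2}{f}\ge c\omega^2,\qquad\int\frac{h_k^2(1+t_k^2)}{f}\le C\omega_k^2,\qquad\frac{h_k(1+|t_k|)}{f}\le C\log K.\tag{8}$$

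For the first bound, note that $h^2/f\ge ch_k^2/(1+h_k)$. Moreover $h_k\ge c\pi_k\kappa_k^m$ on the cap $\{y_k\le1\}$, whose measure is of order $\kappa_k^{-m}$. The other two bounds follow from (2), from $|t_k|\le C+y_k$, and from
$$h_k/f\le\min(1,C\pi_k\kappa_k^me^{-y_k}).$$

Put $\zeta=\xi\log K$. Multiplying the bound of Lemma 1(c) by $\pi_k$ and using (8) gives
$$|\nu_n(h_k/f)|+|\nu_n(h_kt_k/f)|\le C(\omega\zeta+\zeta^2).$$
The identity $P_n(h/f)=\int h$ can be rewritten as
$$\int\frac{h^2}{f}=\nu_n\frac hf+\int\frac{h(f_0-g)}{f}.$$
Hence $c\omega^2\le C(\omega\zeta+\zeta^2+\Delta b)$. Together with (7) and $b=o(\omega)$, this yields
$$\omega^2+\Delta^2+\zeta^2=o(\lambda\log^2K).$$

Now take $k$ with $\kappa_k=K$. Use (4), then $\int h_kt_k=0$, and then the Cauchy–Schwarz inequality with (8):
$$\lambda K=P_n\frac{h_kt_k}{f}=\nu_n\frac{h_kt_k}{f}+\int\frac{h_kt_k(f_0-g-h)}{f}\le C(\omega\zeta+\zeta^2+\omega\Delta+\omega^2).$$
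The right side is $o(\lambda\log^2K)$, which is impossible. So $I_\infty=\emptyset$ and $b=0$. By (7),
$$\epsilon^2=o(\lambda).\tag{9}$$

**Step 4: stray components are inactive.** If $k\in I_0$ were active, then (4) and (5) would give $\lambda=\pi_k|\nabla D(\theta_k)|\le C\epsilon^2$. This contradicts (9).

**Step 5: a split component is unstable.** Suppose $|I_j|\ge2$. Label its heaviest member $1$ and another member $2$. Put
$$\rho=\pi_2/\pi_1\le1,\qquad e=\theta_2-\theta_1.$$
Then $e\to0$, $|\mu_1-\mu_2|\le C|e|$, and $\pi_2|e|^2\le C\epsilon$. No lower bound on $\pi_2$ is needed.

Consider directions $U$ and $V$ that move only these two components. The Hessian of $pl_n/n$ is
$$\begin{aligned}H(U,V)={}&-P_n\frac{\dot f^U\dot f^V}{f^2}+\sum_{k=1,2}\Big\{\nabla D(\theta_k)^T(\dot\pi_k^U\dot\theta_k^V+\dot\pi_k^V\dot\theta_k^U)+\pi_k\nabla^2D(\theta_k)[\dot\theta_k^U,\dot\theta_k^V]\Big\}\\&+O\Big(\lambda\sum_k|\dot\theta_k^U||\dot\theta_k^V|\Big),\end{aligned}$$
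where the last term comes from the penalty. Choose
$$U:\ \ \dot\pi=(2\pi_2,-2\pi_2),\ \ \dot\theta=(\rho e,e);\qquad\qquad V:\ \ \dot\pi=0,\ \ \dot\theta=(\rho\mu_1,-\mu_1).$$
Uniformly in $x$, we have $\dot f^U=O(\pi_2|e|^3)$ by the trapezoidal rule, and $\dot f^V=O(\pi_2|e|)$.

*The entry $H(U,U)$.* Let $w(t)=D(\theta_1+te)$, so that $w(0)=w(1)=0$. Cubic Hermite interpolation gives, with errors $O(\epsilon|e|^4)$,
$$w''(0)=-4w'(0)-2w'(1),\qquad w''(1)=2w'(0)+4w'(1).$$
The sum over $k$ in $H(U,U)$ is therefore
$$\pi_2\{\rho(4w'(0)+w''(0))+w''(1)-4w'(1)\}=2\pi_2\{w'(0)-\rho w'(1)\}+O(\pi_2\epsilon|e|^4).$$
By (4), the main term equals $2\rho\lambda(\mu_1-\mu_2)^Te=O(\lambda|e|^2)$. Using (9),
$$|H(U,U)|\le C|e|^2(\lambda+\epsilon^2)\le C\lambda|e|^2.$$

*The entry $H(V,V)$.* By (5),
$$|H(V,V)|\le C(\pi_2^2|e|^2+\pi_2\epsilon+\lambda)\le C(\pi_2\epsilon+\lambda).$$

*The entry $H(U,V)$.* The empirical term is $O(\epsilon^2)$ and the penalty term is $O(\lambda|e|)$. By (4), the gradient terms total $2\lambda(1+\rho^2)+o(\lambda)$. For $k=1,2$,
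$$\pi_2\nabla^2D(\theta_k)[e,\mu_1]=\pi_2\{\nabla D(\theta_2)-\nabla D(\theta_1)\}^T\mu_1+O(\pi_2\epsilon|e|^2)=\lambda(1-\rho)+o(\lambda).$$
The two terms involving $\nabla^2D$ therefore total $-\lambda(1-\rho)^2+o(\lambda)$. Altogether,
$$H(U,V)=\lambda(1+\rho)^2+o(\lambda).$$

Finally,
$$|H(U,U)H(V,V)|\le C\lambda(\epsilon^2+\lambda|e|^2)=o(\lambda^2).$$
So $H(U,U)H(V,V)-H(U,V)^2<0$ eventually, and $H$ has a positive eigenvalue. ∎

### A.5 Proof of Corollary 1

A global maximizer $\gamma$ exists because the penalty is coercive. It is a fixed point, and $pl_n(\gamma)\ge pl_n(\gamma_0)$. On regular samples the maximizers therefore form an admissible sequence, and $\max\kappa_k\le n^2$.

Round the weights upwards, and the coordinates of each $\theta_k$, to multiples of $1/n$. Since $\log\varphi_\theta$ is 2-Lipschitz in $\theta$, we get $f_\gamma\le e^{C/n}\tilde f$. Here $\tilde f$ is one of at most $n^C$ fixed functions, each with $\int\tilde f\le1+p/n$. For each of them,
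$$E\prod_i(\tilde f/f_0)(X_i)\le e^p.$$
Markov's inequality and a union bound give $l_n(\gamma)-l_n(\gamma_0)\le C\log n$ with probability tending to one.

On this event $\sum\kappa_k\le\sum|\theta_j^0|+o(1)$. By Lemma 2 this forces $|I_j|=1$ for $1\le j\le p_0$, and Proposition 1 applies. ∎

### A.6 Proof of Theorem 3

Work on a regular sample for which the vectors $(1,X_i)$ span $\mathbb R^{d+1}$. The latter holds almost surely for $n>d$. Let $\delta_1$ be small enough for Theorem 2; it may be reduced below.

**Step 1: the iterates stay in $\mathcal R_n(\delta_1)$.** Along an admissible sequence, the total weight $a$ of the uniform components tends to zero and $f_\gamma\ge c_0$, by Lemma 2. Deleting these components leaves the penalty unchanged. It replaces the density by
$$(f_\gamma-a)/(1-a)\ge(1-a/c_0)f_\gamma,$$
so the sequence remains admissible.

By the transfer principle, for every $\delta'>0$ there is $\delta''\in(0,\delta']$ such that deletion maps $\mathcal R_n(\delta'')$ into $\mathcal R_n(\delta')$. EM steps increase $pl_n$, and there are fewer than $p$ deletions. Applying this statement $p$ times gives a $\delta$ for which every trajectory from $\mathcal R_n(\delta)$ stays in $\mathcal R_n(\delta_1)$.

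**Step 2: the iterates converge.** After the last deletion, the iterates $\gamma^t$ lie in some $\Gamma_q$ and satisfy $|r_k|>\psi$ for all $k$. By (1), $\pi_k\ge\lambda$ and $A(\kappa_k)\le1-\lambda$, so the iterates stay in a compact set.

Let $\gamma^\infty$ be a limit point. Since $T$ is continuous and strictly increases $pl_n$ off its fixed points, $\gamma^\infty$ is a fixed point, and all its components are active. By Theorem 2(ii), they are all non-uniform. Thus $pl_n$ is analytic near $\gamma^\infty$. There, smoothness and strong concavity of $Q$ give
$$pl_n(T\gamma)-pl_n(\gamma)\ge c|T\gamma-\gamma|^2,\qquad|\nabla pl_n(\gamma)|\le C|T\gamma-\gamma|,$$
with constants that now depend on the sample.

We argue as in Absil, Mahony and Andrews (2005). The Łojasiewicz inequality provides $\alpha\in(0,1)$ such that, near $\gamma^\infty$,
$$|pl_n(\gamma)-pl_n(\gamma^\infty)|^\alpha\le C|\nabla pl_n(\gamma)|.$$
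Put $u_t=pl_n(\gamma^\infty)-pl_n(\gamma^t)$, which decreases to $0$. Whenever $\gamma^t$ is near $\gamma^\infty$, these three inequalities give
$$|\gamma^{t+1}-\gamma^t|\le C(u_t^{1-\alpha}-u_{t+1}^{1-\alpha}).$$
Summing shows that, once close enough, the trajectory stays close and has finite length. Hence $\gamma^t\to\gamma^\infty$. By Theorem 2, either $q=p_0$ or $\gamma^\infty$ is a strict saddle.

**Step 3: strict saddles attract a null set.** We adapt the argument of Lee et al. (2019); see Jin et al. (2016) for first-order EM. The map $T$ is singular on $\Gamma_q$, so we work on the affine space
$$\mathcal S_q=\Big\{(n_k,r_k)_{k\le q}:\ \sum_k(n_k,r_k)=\sum_i(1,X_i)\Big\}.$$
Let $L$ be its tangent space, and put $\beta_k=(\log\pi_k-\log Z(\theta_k),\theta_k)$. The E-step is $\beta\mapsto\nabla\Psi(\beta)$, where
$$\Psi(\beta)=\sum_i\log\sum_k\exp\{\beta_k^T(1,X_i)\}.$$
The kernel of $\nabla^2\Psi$ is $\{\beta_1=\dots=\beta_q\}=L^\perp$, and its range is $L$. So the E-step is a submersion into $\mathcal S_q$, both as a function of $\beta$ and on $\Gamma_q$.

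When $|r_k|>\psi$, the M-step solves $\nabla\Phi(\beta_k)=(n_k,r_k)$, where
$$\Phi(a,\theta)=ne^aZ(\theta)+\psi|\theta|.$$
The Hessian of $\Phi$ is positive definite for $\theta\ne0$. There are two kinds of iteration.

- *Without deletion,* the iteration on $\mathcal S_q$ has derivative $\nabla^2\Psi\,B$, with $B$ positive definite. If $v\in L$ is in its kernel, then $Bv\in L^\perp$. So $v^TBv=0$ and $v=0$. The iteration is a local diffeomorphism.
- *With deletion,* it is the projection onto the surviving pairs $(n_k,r_k)$, which is a submersion, followed by a local diffeomorphism and an E-step. It is again a submersion.

In both cases, preimages of null sets are null.

At a fixed point with no uniform component, differentiate the identities $\nabla_1Q(T\gamma\mid\gamma)=0$ and $\nabla_1Q(\gamma\mid\gamma)=\nabla pl_n(\gamma)$. This gives
$$T'=\mathrm{Id}+(-\nabla_1^2Q)^{-1}\nabla^2pl_n.$$
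At a strict saddle, $T'$ therefore has an eigenvalue greater than one. The iteration on $\mathcal S_q$ composes the same two steps in the opposite order, so it has the same eigenvalue.

We now use the centre-stable manifold theorem (Shub, 1987, Theorem III.7). If a local $C^1$ diffeomorphism has an eigenvalue of modulus greater than one at a fixed point, then that point has a neighbourhood in which the orbits that never leave it lie in a $C^1$ disk of positive codimension. Countably many such neighbourhoods cover the strict saddles. There are countably many finite patterns of deletions and times of final entry into a neighbourhood. So the starting values that converge to a strict saddle form a null set.

**Step 4: the limit is $\hat\gamma_n$.** By Lemma 4, the Fisher information at $\gamma_0$ in $\Gamma_{p_0}$ is non-singular. By the uniform law of large numbers and $\lambda\to0$, the function $pl_n$ is strictly concave on a small fixed ball around $\gamma_0$, with probability tending to one.

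By Lemma 2 and the transfer principle, we may choose $\delta_1$ so that every element of $\mathcal R_n(\delta_1)$ has at least $p_0$ components, and those with exactly $p_0$ lie in this ball after relabelling. Both $\gamma^\infty$ and $\hat\gamma_n$ are then critical points in the ball, so they coincide.

Finally, $\hat\gamma_n$ is consistent by Lemma 2, and the gradient of the penalty is $O(\psi_n)$ on the ball. If $\psi_n=o(\sqrt n)$, the usual Taylor expansion of the score equation gives the stated normal limit. ∎
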